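# Summarizing Unweighted Graphs within a Factor of 4+ε

Claude

*Autonomous unpublished manuscript*

***Abstract*—A summary of a graph groups the vertices into $k$ supernodes and stores only the edge densities between them. Riondato, García-Soriano, and Bonchi showed that the reconstruction error of the best summary can be approximated within a constant factor. For unweighted graphs and every $k$, we obtain the factors $4+\varepsilon$ for the $\ell_1$ error and $2+\varepsilon$ for the $\ell_2$ error, in time $\widetilde O(m+nk)+k^{O(1)}$ for fixed $\varepsilon$. The best factors implied by earlier work are about $6.94$ and $2.63$. The main ingredient is a $(2+\varepsilon)$-approximation for $k$-means on binary vectors. We also show that, under the Small Set Expansion Hypothesis, the two factors cannot be brought below $2$ and $\sqrt2$.**

## I. Introduction

A graph that is too large to analyze directly can be replaced by a small lossy description, from which queries are answered approximately. In the model of LeFevre and Terzi [1], the description is a partition of the vertices into $k$ supernodes, together with the density of edges between any two of them. Its quality is measured by the *reconstruction error*, the distance between the adjacency matrix and the matrix that the densities predict.

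Riondato, García-Soriano, and Bonchi [2] gave the first guarantees for this problem. They proved that an *optimal* clustering of the rows of the adjacency matrix approximates the $\ell_1$ error within a factor $8$ and the $\ell_2$ error within a factor $4$. Since such a clustering is NP-hard to find, their algorithm loses further constants, and their main theorem gives an unspecified $O(1)$ factor in time $\widetilde O(m+nk)$.

Explicit factors follow from other work. The analysis of co-clustering in [3], [4] turns an $\alpha$-approximation for $k$-means into a $2\alpha$-approximation for the squared $\ell_2$ error, which for unweighted graphs is proportional to the $\ell_1$ error. Up to an additive $\varepsilon$, the value of $\alpha$ has recently dropped to $4$ [5], $3+\ln2$ [6], and $11/3$ [7]. For binary rows one can instead solve $k$-median in the Hamming metric, at the price of another factor $2$. Metric $k$-median has ratio $2+\varepsilon$ [8], [9], since improved to below $2$ (see [7]), and a recent preprint [10] claims the optimal ratio $1+2/e+\varepsilon$. Table I lists the resulting bounds next to ours.

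| Method | $\ell_1$ error | $\ell_2$ error |
|---|---|---|
| Algorithm of [2] | $O(1)$ | $O(1)$ |
| [3], [4] with $k$-means [7] | $22/3\approx7.33$ | $\approx2.71$ |
| [3], [4] with $k$-median [10] | $4+8/e\approx6.94$ | $\approx2.63$ |
| **This paper (Thm. 1)** | **4** | **2** |
| Conditional lower bound (Thm. 3) | $2$ | $\sqrt2$ |

TABLE I: *Polynomial-time factors for unweighted graphs and arbitrary $k$, omitting $\varepsilon$.*

Squared distances between binary rows obey the triangle inequality. It fails once centroids are added, as the points $0,\frac12,1$ show, so $k$-median algorithms cannot be applied to the $k$-means objective as a black box. We give a rounding procedure whose analysis needs the triangle inequality only among input points. Our improvement concerns unweighted graphs, the setting of all the experiments in [2]. We claim none for arbitrary weights.

## II. Problem definition

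Let $G=(V,E)$ be an undirected, unweighted graph, possibly with self-loops, with $n$ vertices, $m$ edges, and adjacency matrix $A$. A *$k$-summary* is given by a partition $\mathcal P$ of $V$ into $k$ nonempty *supernodes*. Its *lifted matrix* $A^\uparrow_{\mathcal P}$ replaces each entry of $A$ by the average of its block $V_i\times V_j$, where $V_i,V_j\in\mathcal P$. The *$\ell_p$-reconstruction error* is the entry-wise norm
$$\mathsf{err}_p(\mathcal P)=\|A-A^\uparrow_{\mathcal P}\|_p .$$

*Problem 1 (Graph Summarization):* Given $G$, $k\le n$, and $p\in\{1,2\}$, find a $k$-summary of minimum $\ell_p$-reconstruction error.

A block with $s$ entries and density $\alpha$ contributes $2s\alpha(1-\alpha)$ to $\mathsf{err}_1$ and $s\alpha(1-\alpha)$ to $\mathsf{err}_2^2$. Hence
$$\mathsf{err}_1(\mathcal P)=2\,\mathsf{err}_2(\mathcal P)^2, \tag{1}$$
and a single partition $\mathcal P^*$ is optimal for both errors.

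**Clustering.** A $k$-means instance consists of points $b_1,\dots,b_N\in\mathbb R^d$ with weights $w_j>0$. A nonempty set $C\subseteq[N]$ has total weight $w(C)$, weighted centroid $\mu_C$, and cost $c(C)=\sum_{j\in C}w_j\|b_j-\mu_C\|^2$. We use the standard identities
$$\sum_{r\in C}w_r\|b_r-x\|^2=c(C)+w(C)\|x-\mu_C\|^2, \tag{2}$$
$$c(C)=\frac1{2w(C)}\sum_{j,r\in C}w_jw_r\|b_j-b_r\|^2. \tag{3}$$
The cost $c(\mathcal P)$ of a partition is the sum over its parts, and $\mathsf{opt}_k$ is the least cost with at most $k$ parts. For a set $S$ of centers, let $\mathsf{cost}(S)=\sum_jw_j\min_{f\in S}\|b_j-f\|^2$. Grouping the points by nearest center gives the partition *induced* by $S$, whose cost is at most $\mathsf{cost}(S)$.

An instance is *$\theta$-metric* if some pseudometric $\delta$ on $[N]$ satisfies
$$\delta(j,r)\le\|b_j-b_r\|^2\le\theta\,\delta(j,r)\qquad\text{for all }j,r.$$
We write $c_\delta(C)$ for the right side of (3) with $\delta$ in place of squared distances, so $c_\delta(C)\le c(C)$. The rows of $A$ are $1$-metric, with $\delta$ the Hamming distance. Allowing $\theta>1$ will let us work with a sketch of $A$.

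## III. Summarization with sharper guarantees

Our main result is the following.

*Theorem 1:* Fix $\varepsilon>0$. Given an unweighted graph and any $k\le n$, Algorithm 1 returns, with probability at least $0.9$, a $k$-summary $\mathcal P$ such that
$$\mathsf{err}_1(\mathcal P)\le(4+\varepsilon)\,\mathsf{err}_1(\mathcal P^*),\qquad \mathsf{err}_2(\mathcal P)\le(2+\varepsilon)\,\mathsf{err}_2(\mathcal P^*).$$
It runs in time $\widetilde O(m+nk)+k^{O(1)}$, where the hidden constants, including the exponent of $k$, depend on $\varepsilon$.

It rests on a new guarantee for clustering.

*Theorem 2:* Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given $k$ and a $\theta$-metric instance with $1\le\theta\le2$, returns with probability at least $0.99$ a partition with at most $k$ parts and cost at most $(3\theta-1+\varepsilon)\,\mathsf{opt}_k$. The algorithm is not given $\delta$ or $\theta$.

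This section develops the lemmas, and Sect. IV assembles the proofs.

**From clustering to summaries.** The first lemma is the symmetric case of the co-clustering bound in [3], [4].

*Lemma 1:* Regard the rows of $A$ as points of unit weight. Every partition $\mathcal P$ satisfies $c(\mathcal P)\le\mathsf{err}_2(\mathcal P)^2\le2c(\mathcal P)$.

*Proof:* Let $P$ be the orthogonal projection that averages a vector over each part. Then $A^\uparrow_{\mathcal P}=PAP$ and $c(\mathcal P)=\|A-PA\|_2^2$. The matrices $A-PA$ and $P(A-AP)$ are orthogonal and sum to $A-PAP$, so
$$\mathsf{err}_2(\mathcal P)^2=c(\mathcal P)+\|P(A-AP)\|_2^2 .$$
The last term is at most $\|A-AP\|_2^2$, which equals $c(\mathcal P)$ because $A$ is symmetric. ∎

**Rounding a fractional partition.** From here on we fix a $\theta$-metric instance with $1\le\theta\le2$. A *fractional partition* $z$ is a finite family of nonempty sets $C\subseteq[N]$ with coefficients $z_C>0$ such that $\sum_{C\ni j}z_C=1$ for every $j$. A set may occur more than once, and its copies count as distinct members. The *size* of $z$ is $|z|=\sum_Cz_C$, and its cost is $c(z)=\sum_Cz_Cc(C)$.

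Draw sets $C_1,C_2,\dots$ independently, taking $C$ with probability $z_C/|z|$. Let
$$U_t=C_t\setminus\bigcup_{s<t}C_s,\qquad p_t=\frac{w(U_t)}{w(C_t)} .$$
Given the draws, open each center $\mu_{C_t}$ independently with probability $p_t$, and let $S$ be the set of open centers. A point is *covered* once a set containing it has been drawn, whether or not that set's center was opened. Note that $p_1=1$ and that at most $N$ of the $p_t$ are nonzero.

Drawing sets until all points are covered is familiar from correlation clustering [11]. The reassignment step in the next proof is in the spirit of the greedy algorithm of Jain et al. [12], and charging to pairwise distances through (3) also appears in [5].

*Lemma 2:* $\mathbb E[\mathsf{cost}(S)]\le(3\theta-1)\,c(z)$.

*Proof:* For any point $j$ and any set $C$, define
$$D(j,C)=\frac{\theta\sum_{r\in C}w_r\delta(j,r)-c_\delta(C)}{w(C)} .$$
By (2), $\|b_j-\mu_C\|^2\le D(j,C)$. Moreover, for all $j,r\in[N]$,
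$$D(j,C)\le D(r,C)+\theta\delta(j,r),\qquad \sum_{i\in C}w_iD(i,C)=(2\theta-1)c_\delta(C). \tag{4}$$

We keep every covered point $j$ assigned to a set $g(j)$ whose center is open. Put $\phi_j=D(j,g(j))$, and let $\Phi$ be the sum of $w_j\phi_j$ over the covered points. Initially $\Phi=0$, and once all points are covered $\Phi\ge\mathsf{cost}(S)$.

At step $t$, write $C=C_t$ and $U=U_t$. We simulate the coin by picking $r\in C$ with probability $w_r/w(C)$.

- If $r\in U$, open $\mu_C$ and assign *all* points of $C$ to $C$.
- If $r\notin U$, assign the points of $U$ to $g(r)$.

By (4), the expected change of $\Phi$, given the past and $C_t$, is at most
$$p_t\Big((2\theta-1)c_\delta(C)-\sum_{r\in C\setminus U}w_r\phi_r\Big)+\sum_{r\in C\setminus U}\frac{w_r}{w(C)}\sum_{j\in U}w_j\big(\phi_r+\theta\delta(j,r)\big).$$
The terms containing $\phi_r$ cancel exactly, leaving
$$(2\theta-1)\,p_t\,c_\delta(C)+\frac{\theta}{w(C)}\sum_{j\in U,\ r\in C\setminus U}w_jw_r\delta(j,r). \tag{5}$$

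We now sum (5) over $t$ and take expectations. Let $\tau_j$ be the step that first covers $j$. Given $\tau_j$ and all earlier draws, $C_{\tau_j}$ equals a given $C\ni j$ with probability $z_C$. Therefore
$$\mathbb E\sum_{t:\,C_t=C}p_t=\sum_{j\in C}\frac{w_j}{w(C)}\,z_C=z_C,$$
and the first terms of (5) contribute $(2\theta-1)\sum_Cz_Cc_\delta(C)$.

An ordered pair $(j,r)$ of points of $C$ appears in the second term for $C$ exactly when $C_{\tau_j}=C$ and $\tau_r<\tau_j$. This has probability $z_C\Pr[\tau_r<\tau_j]$. Since $\Pr[\tau_r<\tau_j]+\Pr[\tau_j<\tau_r]\le1$, the second terms contribute at most $\theta\sum_Cz_Cc_\delta(C)$. Adding the two contributions and using $c_\delta\le c$ completes the proof. ∎

**The number of centers.** Given the draws, the expected number of openings is $Y=\sum_tp_t$. To control $Y$ we use a martingale, after splitting the sets that could cause large jumps. Byrka et al. [7] follow a similar plan for their rounding.

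For $j\in C$, define the *share* $\sigma_{jC}$ and the average share $\beta_j$ by
$$\sigma_{jC}=\frac{w_j}{w(C)},\qquad \beta_j=\sum_{C\ni j}z_C\sigma_{jC}.$$
Then $\beta_j\le1$ and $\sum_j\beta_j=|z|$. The *load* of a set is $\beta(C)=\sum_{j\in C}\beta_j$, and the *imbalance* of $z$ is
$$I(z)=\sum_Cz_C\sum_{j\in C}|\sigma_{jC}-\beta_j| .$$

*Lemma 3:* If every set of $z$ has load at most $K$, where $K\ge1$, then $\mathbb E[Y]=|z|$ and $\mathrm{Var}[Y]\le K\,I(z)$.

*Proof:* Let $\xi_t=\sum_{j\in U_t}(\sigma_{jC_t}-\beta_j)$. Almost surely each point lies in exactly one $U_t$, so $Y-|z|=\sum_t\xi_t$. Since $\sum_{C\ni j}z_C(\sigma_{jC}-\beta_j)=0$ for every $j$, each $\xi_t$ has mean zero given the earlier draws. The partial sums thus form a bounded martingale, and $\mathbb E[Y]=|z|$. As $-K\le\xi_t\le1$,
$$\mathrm{Var}[Y]=\sum_t\mathbb E[\xi_t^2]\le K\sum_t\mathbb E|\xi_t|\le K\sum_j\mathbb E|\sigma_{jC_{\tau_j}}-\beta_j|=K\,I(z).\qquad∎$$

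*Lemma 4:* Given $z$ and $K\ge16$, one can compute in polynomial time a fractional partition $z'$ whose loads are at most $K$, with
$$c(z')\le c(z),\qquad |z'|\le|z|+8I(z)/K,\qquad I(z')\le2I(z).$$

*Proof:* While some set $C$ has load above $K$, split it into two sets of load at least $K/4$ each, give both the coefficient $z_C$, and recompute $\beta$. Such a split exists because every $\beta_j\le1$. A split does not increase the cost, and it does not decrease any share or any $\beta_j$. Each original set ends in at most $N$ pieces, so the process stops after polynomially many steps.

Let $\beta$ and $\beta'$ be the initial and final average shares. Let $\mathcal H$ be the family of original sets that were split, $h_0$ their total coefficient, and $h$ the total coefficient of their final pieces. Then $\sum_j(\beta'_j-\beta_j)=|z'|-|z|=h-h_0$. Each of these pieces has final load at least $K/4$. Using $\beta(C)=1+\sum_{j\in C}(\beta_j-\sigma_{jC})$, we get
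$$\frac{Kh}4\le\sum_{C\in\mathcal H}z_C\beta'(C)\le\sum_{C\in\mathcal H}z_C\beta(C)+(h-h_0)\le I(z)+h .$$
Hence $h\le8I(z)/K$. In the sum that defines the imbalance, the shares rise by a weighted total of $h-h_0$, and so do the average shares. Thus $I(z')\le I(z)+2h\le2I(z)$. ∎

**Imbalance saves centers.** It remains to bound $I(z)$. The next lemma shows that a large imbalance lets us drop many centers while losing only a constant factor in cost. Its construction is a variant of the greedy algorithm of Mettu and Plaxton [13].

*Lemma 5:* For every $z$ and $\lambda>0$ there is a nonempty set $T$ of input points with
$$\mathsf{cost}(T)+\lambda|T|\le\lambda\big(|z|-I(z)/2\big)+8\theta\,c(z).$$

*Proof:* Write $\bar\delta=\theta\delta$, and define
$$\rho_j=\min_{C\ni j}\frac{\lambda+2\sum_{r\in C}w_r\bar\delta(j,r)}{w(C)},$$
where $C$ ranges over the sets of $z$. Start with $T=\emptyset$, which is at distance $\infty$ from every point, and raise a parameter $s$ from $0$ to $\max_j\rho_j$. When $s$ reaches $\rho_j$, add $j$ to $T$ if $\bar\delta(j,T)>s$. Ties are processed one at a time. We track
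$$\Psi=\lambda|T|+\sum_rw_r\min\{s,\bar\delta(r,T)\},$$
which starts at $0$.

Suppose $j$ is added, and let $C$ attain $\rho_j$. For $r\in C$, the minimum in $\Psi$ is at least $s-\bar\delta(j,r)$ before the addition and at most $\bar\delta(j,r)$ after it. No term of the sum increases, so the sum drops by at least $\sum_{r\in C}w_r(\rho_j-2\bar\delta(j,r))=\lambda$. Additions therefore never increase $\Psi$.

Once $r$ has been processed we have $\bar\delta(r,T)\le\rho_r$. So the term of $r$ grows only while $s<\rho_r$, and at rate at most $w_r$. At the end,
$$\mathsf{cost}(T)+\lambda|T|\le\Psi\le\sum_jw_j\rho_j .$$

For every $C\ni j$,
$$w_j\rho_j\le\lambda\sigma_{jC}+2\sigma_{jC}\sum_{r\in C}w_r\bar\delta(j,r). \tag{6}$$
Let $e_{jC}$ be the sign of $\sigma_{jC}-\beta_j$, and let $\bar e_j=\sum_{C\ni j}z_Ce_{jC}$. Average (6) over $C\ni j$ with the weights $z_C(1-(e_{jC}-\bar e_j)/2)$, which lie in $[0,2z_C]$ and sum to $1$. The first term averages to
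$$\lambda\Big(\beta_j-\frac12\sum_{C\ni j}z_C|\sigma_{jC}-\beta_j|\Big).$$
Summed over $j$, this is $\lambda(|z|-I(z)/2)$. The second terms sum to at most
$$4\sum_C\frac{z_C}{w(C)}\sum_{j,r\in C}w_jw_r\bar\delta(j,r)=8\theta\sum_Cz_Cc_\delta(C)\le8\theta\,c(z).\qquad∎$$

## IV. A polynomial-time algorithm for summarization

We first find a solution with a constant number of extra centers, then remove them, and finally reduce the dependence on the size of the graph.

Fix a constant $\eta\le1/10$ such that $1/\eta$ is an integer, and set $a=2^{18}\eta^{-3}+1$. We may assume that the instance has more than $k$ distinct points, since otherwise a partition of cost zero is immediate.

Let $F_q$ be the set of averages of $q$ input points, with repetitions allowed. It contains the input points and has at most $N^q$ elements. As observed by Inaba et al. [14], every set $C$ has some $f\in F_q$ with
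$$w(C)\|f-\mu_C\|^2\le c(C)/q. \tag{7}$$
Indeed, the average of $q$ independent samples from $C$, drawn in proportion to weight, attains equality in expectation.

**A constant number of extra centers.** We round the *smallest* fractional solution of nearly optimal cost. By Lemma 5, its imbalance can be large only if its size is well below $k$, and in that case there is room for $Y$ to fluctuate.

*Lemma 6:* In polynomial time one can find, with probability at least $1-1/(100N)$, a set $S$ of at most $k+a$ centers with $\mathsf{cost}(S)\le(1+\eta)^3(3\theta-1)\,\mathsf{opt}_k$.

*Proof:* Consider the usual relaxation, with variables indexed by $j\in[N]$ and $f\in F_{1/\eta}$, and constraints
$$\sum_fx_{jf}=1,\qquad 0\le x_{jf}\le y_f .$$
A solution has size $\sum_fy_f$ and cost $\sum_{j,f}w_jx_{jf}\|b_j-f\|^2$. We solve two linear programs. The first finds the least cost $L$ of a solution of size at most $k$. By (2) and (7), $L\le(1+\eta)\mathsf{opt}_k$. Also $L>0$, as there are more than $k$ distinct points. The second finds a solution $(x,y)$ of least size among those of cost at most $(1+\eta)L$. Write its size as $k-\gamma$, where $\gamma\ge0$.

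By minimality, $y_f=\max_jx_{jf}$. For each $f$, take the distinct sets $\{j:x_{jf}\ge s\}$ with $0<s\le y_f$, and give each the length of its interval of values $s$ as coefficient. This is a fractional partition $z$ with polynomially many sets and $|z|=k-\gamma$. By (2), $c(z)\le(1+\eta)L$.

*Bounding the imbalance.* Apply Lemma 5 with $\lambda=\eta L/(\gamma+1)$, and let $M=\mathsf{cost}(T)$. The set $T$ defines an integral solution of size $|T|$ and cost $M$. Take its convex combination with the optimum of the first program, giving $T$ the weight $u=\eta L/(\eta L+M)$. The result costs at most $L+uM\le(1+\eta)L$, so its size is at least $k-\gamma$. This yields $(1-u)k+u|T|\ge k-\gamma$, that is,
$$k-|T|\le\frac\gamma u=\gamma+\frac{\gamma M}{\eta L}\le\gamma+\frac M\lambda .$$
Thus $\lambda|z|\le M+\lambda|T|$. Comparing with Lemma 5,
$$I(z)\le\frac{16\theta\,c(z)}\lambda\le\frac{64(\gamma+1)}\eta .$$

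*Sampling.* Apply Lemma 4 with $K=2^{10}/\eta$, and draw the sets $C_t$ from the resulting $z'$. Draws that cover no new point have no effect, so we can condition them away and stop after at most $N$ draws. By Lemmas 3 and 4,
$$\mathbb E[Y]\le k-\gamma+\frac{\gamma+1}2,\qquad\mathrm{Var}[Y]\le\frac{2^{17}(\gamma+1)}{\eta^2}.$$
By Chebyshev's inequality, with probability at least $1-\eta/4$,
$$Y-\mathbb E[Y]\le\sqrt{\frac{2^{19}(\gamma+1)}{\eta^3}}\le\frac{\gamma+1}2+\frac{2^{18}}{\eta^3},$$
and then $Y\le k+a$.

Let $Z$ be the expectation of $\mathsf{cost}(S)$ given the draws. By Lemma 2 and Markov's inequality, $Z\le(1+\eta)^3(3\theta-1)\mathsf{opt}_k$ with probability at least $\eta/(1+\eta)\ge\eta/2$. So the bounds on $Y$ and $Z$ hold together with probability at least $\eta/4$.

*Choosing the centers.* We replace the coins by pipage rounding [15]. Fix the draws and keep $p_1=1$. Then $Z$ is a nonincreasing multilinear function of the other $p_t$, and it can be evaluated exactly by sorting the centers by distance from each point. Opening one center can only reduce the gain from opening another, so the mixed second derivatives of $Z$ are nonnegative. Hence $Z$ is concave along any line that raises one coordinate and lowers another by the same amount.

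Given two fractional coordinates, we can therefore move along this line, in one of its two directions, until one of them is $0$ or $1$, ending with a value of $Z$ that is no larger. Repeat until at most one coordinate is fractional, and round that one up. We obtain at most $\lceil Y\rceil$ centers, of cost at most the initial value of $Z$.

Finally, run $O(\eta^{-1}\log(100N))$ independent trials and keep the cheapest outcome with at most $k+a$ centers. ∎

**Removing the extra centers.** As in [8], we distinguish instances according to whether losing a center matters. Put $\zeta=\eta/a$, and call $l\in\{2,\dots,k\}$ *stable* if $\mathsf{opt}_{l-1}\ge(1+\zeta)\mathsf{opt}_l$. Awasthi, Blum, and Sheffet [16] gave an approximation scheme for stable instances. We include a short proof of the weighted version that we need.

*Lemma 7:* Let $l$ be stable. Given a set $S$ with $|S|\le l+a$ and $\mathsf{cost}(S)\le10\,\mathsf{opt}_l$, one can find in polynomial time a partition with at most $l$ parts and cost at most $\big(\frac{1+2\eta}{1-2\eta}\big)^2\mathsf{opt}_l$.

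*Proof:* Let $C_1,\dots,C_l$ be an optimal partition, with centroids $\mu_i$, and let $\Delta_i=\min_{i'\ne i}\|\mu_i-\mu_{i'}\|$. Sending $C_i$ to the nearest other centroid raises the cost by $w(C_i)\Delta_i^2$, so stability gives
$$w(C_i)\Delta_i^2\ge\zeta\,\mathsf{opt}_l>0. \tag{8}$$
Let $q=1/(\zeta\eta^2)$, an integer. By (7) and (8), $F_q$ has a point within distance $\eta\Delta_i$ of each $\mu_i$.

Call $i$ *missed* if $S$ has no such point. In that case every $j\in C_i$ satisfies
$$\eta^2\Delta_i^2\le2\|b_j-\mu_i\|^2+2\min_{f\in S}\|b_j-f\|^2 .$$
Summing with weights over all missed clusters and using (8) shows that at most $22q$ indices are missed.

Choose $f_i$ within distance $\eta\Delta_i$ of $\mu_i$, taking it from $F_q$ if $i$ is missed and from $S$ otherwise. The $f_i$ are distinct because $\eta<1/2$. So $\{f_1,\dots,f_l\}$ arises from $S$ by deleting at most $a+22q$ centers and adding at most $22q$ points of $F_q$. We enumerate all such modifications with $l$ centers and return the cheapest induced partition.

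Consider the partition induced by $\{f_1,\dots,f_l\}$, and suppose that $j\in C_i$ goes to $f_{i'}$ with $i'\ne i$. Put $v=\|b_j-\mu_i\|$ and $v'=\|b_j-\mu_{i'}\|$. Both $\Delta_i$ and $\Delta_{i'}$ are at most $v+v'$, so
$$v'\le\|b_j-f_{i'}\|+\eta\Delta_{i'}\le\|b_j-f_i\|+\eta\Delta_{i'}\le v+2\eta(v+v').$$
Hence $v'\le\frac{1+2\eta}{1-2\eta}\,v$. Measuring the part of each $f_i$ from $\mu_i$ gives the stated bound. ∎

*Proof of Thm. 2:* Let $l_0=\max\{1,k-a\}$. For each $l\in\{l_0,\dots,k\}$, run Lemma 6 with $l$ in place of $k$ to obtain $S_l$. All runs succeed with probability at least $0.99$, and then $\mathsf{cost}(S_l)\le10\,\mathsf{opt}_l$. For each $l>l_0$, run the enumeration of Lemma 7 on $S_l$. Among its outputs, the partition induced by $S_{l_0}$, and the partition with a single part, return the cheapest one with at most $k$ parts.

If some $l>l_0$ is stable, the largest such $l$ satisfies $\mathsf{opt}_l\le(1+\zeta)^a\mathsf{opt}_k\le e^\eta\mathsf{opt}_k$. Lemma 7 then gives cost at most $(1+O(\eta))\mathsf{opt}_k$.

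Otherwise $\mathsf{opt}_{l_0}\le e^\eta\mathsf{opt}_k$. If $l_0=1$, the single part has cost $\mathsf{opt}_{l_0}$. If $l_0=k-a$, then $S_{l_0}$ has at most $k$ centers and cost at most $e^\eta(1+\eta)^3(3\theta-1)\mathsf{opt}_k$. Taking $\eta$ small enough in terms of $\varepsilon$ proves the theorem. ∎

**Large graphs.** Lemma 1 and Thm. 2 already give the factors of Thm. 1 in polynomial time. To reach the stated running time we sketch the rows, as in [2], and cluster only a weighted sample of them. We use two known results, each of which holds with probability at least $0.99$.

- *Sketch* [17]. Multiplying $n$ vectors by a random $\pm1$ matrix with $d=O(\eta^{-2}\log n)$ columns preserves all their squared distances within a factor $1+\eta$, up to a common scale.
- *Coreset* [18], [19, Thm. 2.5]. From $n$ points in $\mathbb R^d$ one can select $N=\mathrm{poly}(k,d,\log n,1/\eta)$ points, with positive weights, that preserve $\mathsf{cost}(S)$ within a factor $1\pm\eta$ for every set $S$ of at most $k$ centers. This takes time $\widetilde O(ndk)+\mathrm{poly}(N)$.

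---

**Algorithm 1:** Summarization of an unweighted graph

**Input:** $G$, $k$, and an accuracy $\eta$ that is a small multiple of $\varepsilon$
**Output:** A $k$-summary of $G$

1. Sketch the rows of $A$ in dimension $O(\eta^{-2}\log n)$.
2. Build a coreset of the sketched rows.
3. Cluster the coreset by Thm. 2 with accuracy $\eta$, and let $S$ be the set of centroids.
4. Let $\mathcal P$ be the partition of all sketched rows induced by $S$. Split parts arbitrarily until there are $k$.
5. Return $\mathcal P$ and its block densities.

---

*Proof of Thm. 1:* Steps 1–3 all succeed with probability at least $0.97$. The sketched rows are then $(1+\eta)$-metric, with $\delta$ a multiple of the Hamming distance, and so is any weighted subset of them. Step 3 therefore has ratio $2+4\eta$ on the coreset.

Passing between the coreset and the sketch loses a factor $(1+\eta)/(1-\eta)$. By (3), passing between the sketch and the rows of $A$ loses a factor $1+\eta$. Splitting parts does not increase the cost. So $c(\mathcal P)\le(2+O(\eta))\,c(\mathcal P^*)$ on the rows of $A$, and Lemma 1 gives
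$$\mathsf{err}_2(\mathcal P)^2\le2c(\mathcal P)\le(4+O(\eta))\,c(\mathcal P^*)\le(4+O(\eta))\,\mathsf{err}_2(\mathcal P^*)^2 .$$
The $\ell_2$ bound follows by taking square roots, and the $\ell_1$ bound follows from (1).

Step 1 takes time $\widetilde O(m+n)$, step 4 takes $\widetilde O(nk)$, and step 5 takes $O(m+n+k^2)$. Steps 2 and 3 take $\widetilde O(nk)+(k\log n)^B$ for a constant $B$ depending on $\eta$. The last term is at most $k^{2B}+(\log n)^{2B}=k^{O(1)}+O(n)$. ∎

The $\ell_2$ bound uses only that $A$ is symmetric and its rows are $1$-metric. It thus also holds for weighted graphs in which no three rows form an obtuse angle.

## V. A lower bound

We use the Small Set Expansion Hypothesis [20] in the following form. For every $\eta>0$ there is $\rho\in(0,1/2]$ such that, given a simple $d$-regular graph $H$ on $h$ vertices and $t=\rho h$, it is NP-hard to distinguish two cases: some set of $t$ vertices has at most $\eta dt$ outgoing edges, or every such set has at least $(1-\eta)dt$.

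A set of $t$ vertices with $x$ outgoing edges meets $(dt+x)/2$ edges. The least number $\nu$ of edges met by $t$ vertices is therefore hard to approximate within any constant below $2$, a consequence studied by Gandhi and Kortsarz [21].

*Theorem 3:* Under this hypothesis, summarization of unweighted graphs is NP-hard to approximate within any constant below $2$ for the $\ell_1$ error, or below $\sqrt2$ for the $\ell_2$ error.

*Proof:* For each vertex $v$ of $H$, create two *twins* $v^+,v^-$ and a set $L_v$ of $M=4dh$ further vertices adjacent to exactly these twins. For each edge $uv$ of $H$, add the edges $u^+v^+$ and $u^-v^-$. Set $k=3h-t$. By (1), it suffices to prove that $\mathsf{err}_2(\mathcal P^*)^2=2\nu$.

Suppose each twin is either a singleton supernode or merged with its partner alone. An edge of $H$ yields two $2\times2$ identity submatrices of $A$. Each has squared error $1$ if the twins of at least one endpoint are merged, and $0$ otherwise. Merging $t$ optimally chosen pairs and keeping every $L_v$ as a supernode thus gives a $k$-summary of squared error $2\nu\le dh$.

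For the converse, Lemma 1 now gives $c(\mathcal P^*)\le dh<M/2$. The row of $v^\pm$ differs on all of $L_v$ from every row outside its pair, and a part containing two such rows costs at least $M/2$. So in $\mathcal P^*$ each twin is a singleton or merged with its partner alone.

The rows of $\bigcup_vL_v$ form a matrix with $h$ singular values equal to $\sqrt{2M}$. If they occupied fewer than $h$ parts, replacing them by their centroids would give a matrix of rank below $h$, at cost at least $2M$ by the Eckart–Young theorem. So they occupy at least $h$ parts, and at least $t$ pairs of twins are merged. These pairs meet at least $\nu$ edges of $H$, whence $\mathsf{err}_2(\mathcal P^*)^2\ge2\nu$. ∎

## VI. Conclusions

For unweighted graphs, the best $k$-summary can be approximated in polynomial time within $4+\varepsilon$ in $\ell_1$ error and $2+\varepsilon$ in $\ell_2$ error. When $k$ is at most a small power of $n$, depending on $\varepsilon$, the running time matches the $\widetilde O(m+nk)$ bound of [2]. The exponent of $k$ is large, so the result is a theoretical one. It remains open to close the gap between $2$ and $4$, and to obtain the same factors for arbitrary edge weights.
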